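# A Rate-Distortion-Loss Trade-off for Gaussian Linear Regression with Side Information of Unknown Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian source is compressed at a fixed rate, without feedback, for a server that holds one correlated Gaussian covariate. The server must reconstruct the source and fit a regression line, and all parameters are unknown. Wei, Dupraz and Mary found no trade-off between these tasks when the generalization error only has to converge. This paper shows that a trade-off appears in the speed of convergence. (i) We find the exact minimum rate for a prescribed distortion above a given correlation together with a relative excess generalization error $c/n$ at every correlation, both uniformly on compact parameter sets. For a nonzero correlation threshold, it exceeds the Wyner-Ziv rate for every finite $c$. (ii) We extend the formula to finitely many requirements whose correlation levels satisfy a separation condition, and show that this condition cannot be dropped. (iii) We give a converse at every blocklength.**

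***Index Terms*—Source coding with side information, linear regression, generalization error, universal coding, converse bounds.**

## I. Introduction

A server that learns from compressed data often wants to recover the data as well. It is then natural to ask whether a code that is optimal for reconstruction also serves the learner. The answer may depend on what the designer knows: efficient use of side information requires knowing its correlation with the source, and this correlation is what a regression has to find.

Raginsky [1] bounded the generalization error of learning from a compressed source $X$ with side information $Y$. For Gaussian linear regression with unknown parameters, Wei, Dupraz and Mary [2] showed that any positive rate achieves the minimum error in the limit, with an excess of order $1/n$. Their scheme also attains the Wyner-Ziv function [3], so they concluded that there is no trade-off. They left the converse open, and later gave achievability results for other models [4], [5]. The scheme of [2] uses the variable-rate incremental transmission of [6], while [4] obtains a fixed rate by assuming that the encoder knows the noise variance.

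Rate-limited estimation goes back to Zhang and Berger [7] and Han and Amari [8]; see also [9]. For a Gaussian correlation $\rho$ and unlimited samples, Hadar *et al.* [10] gave upper and lower bounds whose leading constants agree at $\rho=0$. They noted that binning tuned to one correlation may perform poorly at others. Reconstruction with side information of uncertain quality is the Heegard-Berger problem [11], [12]. The closest joint result is that of Katz, Piantanida and Debbah [13], who proved that layered coding is optimal for reconstruction combined with a test against independence.

In this paper, we keep the source model and the fixed-rate code definition of [2], and we study the $1/n$ term. Suppose that the distortion must be at most $D\sigma_X^2$ whenever $\rho^2\ge r$, and that the excess error must be at most $c\sigma^2/n$ for every $\rho$. Both guarantees are asymptotic and uniform on compact parameter sets. For $0<D<1-r$ and $c>2$, we prove that the minimum rate is

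$$
\max\left\{\frac12\ln\frac{1-r}{D}+\frac12\ln\frac{c-1}{c-1-r},\ \ \frac12\ln\frac{c-1}{c-2}\right\}. \tag{1}
$$

The first summand is the Wyner-Ziv rate. Thus, for $r>0$, no code at that rate meets the regression requirement for any finite $c$.

Formula (1) is a case of a theorem on several requirements at separated correlation levels. Its converse rests on one observation: after smoothing, the gradient of an accurate slope estimator with respect to $\boldsymbol Y$ is a reconstruction of $\boldsymbol X$, and its energy is convex in the noise variance. This gives tight bounds at nonzero correlations as well.

Section II states the problem. Section III gives the asymptotic results, and Section IV the finite-blocklength converse. Section V evaluates (1) on the example of [2].

## II. Problem statement

Vectors are in bold type, $\|\cdot\|$ is the Euclidean norm, and $\mathbb V$ denotes variance. Rates are in nats, except in Section V.

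### A. Source definitions

The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with

$$X=\beta_0+\beta_1Y+N,$$

where $Y\sim\mathcal N(0,\sigma_Y^2)$ and $N\sim\mathcal N(0,\sigma^2)$ are independent. The parameter $\mathcal S=(\beta_0,\beta_1,\sigma_Y,\sigma)\in\mathbb R^2\times(0,\infty)^2$ is unknown to both terminals. We write $\sigma_X^2=\beta_1^2\sigma_Y^2+\sigma^2$ and $\rho=\beta_1\sigma_Y/\sigma_X$. Equivalently,

$$Y=\gamma(X-\beta_0)+\sqrt\nu\,Z, \tag{2}$$

where $\gamma=\rho\sigma_Y/\sigma_X$, $\nu=(1-\rho^2)\sigma_Y^2$, and $Z\sim\mathcal N(0,1)$ is independent of $X$.

### B. Linear regression

The generalization error of the predictor $y\mapsto\hat\beta_0+\hat\beta_1y$ is its mean squared error on a fresh pair:

$$L=\sigma^2+(\hat\beta_0-\beta_0)^2+\sigma_Y^2(\hat\beta_1-\beta_1)^2 .$$

Least squares on uncompressed data gives $\mathbb E[L]-\sigma^2\sim2\sigma^2/n$.

### C. Coding scheme for regression and reconstruction

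**Definition 1.** *A code consists of an encoder $W=e_n(\boldsymbol X)\in\{1,\dots,M_n\}$ and a decoder that maps $(W,\boldsymbol Y)$ to $(\hat{\boldsymbol X},\hat\beta_0,\hat\beta_1)$. Neither depends on $\mathcal S$. Its normalized distortion and loss are*

$$d_n(\mathcal S)=\frac{\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}\|^2}{n\sigma_X^2},\qquad c_n(\mathcal S)=\frac{n(\mathbb E[L]-\sigma^2)}{\sigma^2}.$$

**Definition 2.** *Let $0\le r<1$. A sequence of codes meets the distortion requirement $(r,D)$, where $0<D<1-r$, if*

$$\limsup_{n\to\infty}\ \sup_{\mathcal S\in\mathcal K}d_n(\mathcal S)\le D$$

*for every compact set $\mathcal K$ of parameters with $\rho^2\ge r$. The loss requirement $(r,c)$, where $c>2$, is defined in the same way from $c_n$. We call $r$ the level. For a list of requirements, $R^\star$ is the infimum of $\limsup_n n^{-1}\ln M_n$ over the sequences that meet all of them.*

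If the output of a Gaussian test channel has squared correlation $a$ with $X$, then combining it with side information of squared correlation $r$ gives the normalized distortion

$$\Delta(r,a)=\frac{(1-r)(1-a)}{1-ra}.$$

This function decreases in both arguments.

**Definition 3.** *The quality $a\in(0,1)$ of a requirement is defined by $\Delta(r,a)=D$ for a distortion requirement, and by $a=1/(c-1)$ for a loss requirement.*

**Definition 4.** *For $0\le r<r'\le1$, the level $r$ is separated from $r'$ if $r=0$ or*

$$\frac{r'-r}{\ln(r'/r)}\ge\frac{2r}{1+r}. \tag{3}$$

Condition (3) holds when $r'=1$, since $2\ln x\le x-1/x$ for $x\ge1$. It also holds when $r'\ge3.52\,r$, since $2\ln x\le x-1$ for $x\ge3.52$.

## III. Asymptotic bound on the rate-distortion-loss function

### A. Main result

**Theorem 1.** *Consider $K$ requirements, each of either type, with levels $r_1>\dots>r_K$ and qualities $a_1>\dots>a_K$. Put $r_0=1$ and*

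$$R_G=\frac12\sum_{k=1}^K\ln\frac{1-r_ka_k}{1-r_{k-1}a_k}. \tag{4}$$

*(a) At every rate above $R_G$, some sequence of codes meets, for every $k$, both the distortion and the loss requirement of level $r_k$ and quality $a_k$.*

*(b) If $r_k$ is separated from $r_{k-1}$ whenever the $k$th requirement is a loss requirement, then $R^\star=R_G$.*

By (a), a requirement can be deleted from a list if another one has no higher level and no lower quality. Any finite list is thereby reduced to the ordered form above. With distortion requirements only, (4) is the known Gaussian Heegard-Berger rate [11], [12]. The new content is that, under (3), a loss requirement costs as much as the distortion requirement of the same quality.

### B. Proof of Theorem 1: Converse

Fix an encoder and a prior on $(\beta_0,\sigma_X)$. Expectations are taken at fixed parameters, and $\langle\cdot\rangle$ denotes the average over the prior. Let $\boldsymbol B_s$ be a standard Brownian motion in $\mathbb R^n$, independent of $\boldsymbol X$, and put

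$$\boldsymbol\xi=(\boldsymbol X-\beta_0\boldsymbol 1)/\sigma_X,\qquad \boldsymbol Y_s=\boldsymbol\xi+\boldsymbol B_s .$$

Up to scale, $\boldsymbol Y_s$ is side information with squared correlation $v=1/(1+s)$. The variables $s$ and $v$ are always linked in this way, and $s=\infty$ means no side information. Let

$$m(v)=\frac1n\left\langle\mathbb E\big\|\boldsymbol\xi-\mathbb E[\boldsymbol\xi\mid W,\boldsymbol Y_s]\big\|^2\right\rangle\in(0,1-v].$$

Define the *profile* $\alpha(v)\in[0,1)$ of the encoder by $m(v)=\Delta(v,\alpha(v))$. Two equivalent forms are

$$\frac1m=\frac1{1-\alpha}+\frac1s,\qquad 1-v-m=\frac{(1-v)^2\alpha}{1-v\alpha}. \tag{5}$$

The first lemma restates the I-MMSE identity [14] and the single-crossing property of the MMSE [15].

**Lemma 1.** *The profile is nondecreasing. For $0<r<1$ and $t=(1-r)/r$,*

$$\ln M_n\ge\langle I(W;\boldsymbol Y_t)\rangle=\frac n2\int_0^r\frac{\alpha(v)}{1-v\alpha(v)}\,dv. \tag{6}$$

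*Proof:* For $s<t$, the vector $(t\boldsymbol Y_s-s\boldsymbol Y_t)/(t-s)$ equals $\boldsymbol\xi$ plus white noise of variance $(1/s-1/t)^{-1}$. This noise is independent of $(\boldsymbol\xi,\boldsymbol Y_t)$. Combine this vector linearly with $\mathbb E[\boldsymbol\xi\mid W,\boldsymbol Y_t]$. Since $\boldsymbol Y_t$ is a degraded version of $\boldsymbol Y_s$, we obtain

$$1/m(v)\ge1/m(r)+1/s-1/t .$$

For $t=\infty$, use $\boldsymbol Y_s$ itself. By (5), $\alpha$ is nondecreasing.

By [14], the mutual information between a vector of finite second moment and its observation in white Gaussian noise has derivative, in the signal-to-noise ratio $1/s$, equal to half the MMSE. Apply this to both terms of $I(W;\boldsymbol Y_t)=I(\boldsymbol\xi;\boldsymbol Y_t)-I(\boldsymbol\xi;\boldsymbol Y_t\mid W)$:

$$\langle I(W;\boldsymbol Y_t)\rangle=\frac n2\int_t^\infty\big(1-v-m(v)\big)\frac{ds}{s^2}.$$

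Now use (5), $1-v=sv$ and $|dv|=v^2ds$. ∎

For the rest of this subsection, $(\beta_0,\ln\sigma_X)$ is uniform on $[-\omega,\omega]^2$, where $\omega=n^{-1/4}$. The next lemma is the main step.

**Lemma 2.** *Suppose that a sequence of codes meets the loss requirement $(r,c)$ with $r>0$, and let $t=(1-r)/r$. There are numbers $T_n<t$ tending to $t$, and convex nondecreasing functions $q_n$ on $[0,T_n)$, such that*

$$\frac1{T_n}\int_0^{T_n}q_n(s)\,ds\le c-1+o(1), \tag{7}$$

$$\alpha(v)\,q_n(s)\ge1\qquad(0<s<T_n). \tag{8}$$

*Proof: Step 1: Average derivatives of the estimators.* In (2), use the coordinates

$$\theta=(\theta_0,\theta_1,\theta_2,\theta_3)=(\beta_0,\ln\sigma_X,\ln\gamma,\ln\nu).$$

Extend the prior to the uniform law on the cube with center $(0,0,0,\ln t-5\omega)$ and half-width $\omega$. On this cube,

$$t_\theta:=\frac{1-\rho^2}{\rho^2}=\frac{\nu}{\gamma^2\sigma_X^2}\in[T_n,t],\qquad T_n:=te^{-10\omega}.$$

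All the cubes lie in one compact subset of $\{\rho^2\ge r\}$. We may therefore clip $\hat\beta_0$ and $\hat\beta_1$ to a fixed interval without increasing their errors.

Both mean squared errors are $O(1/n)$, uniformly on the cube. The Cramér-Rao inequality gives $\partial_i\mathbb E\hat\beta_j=O(1)$, where $\partial_i=\partial/\partial\theta_i$. The biases are $O(n^{-1/2})$, so integration between opposite faces gives

$$\big\langle\partial_i\mathbb E\hat\beta_j-\partial_i\beta_j\big\rangle=O(n^{-1/2}/\omega)=o(1). \tag{9}$$

As in the van Trees inequality [16], averaging replaces unbiasedness.

The Fisher information of the uncompressed data about $\theta_0$ is $n/\sigma^2$. Hence $\langle n\mathbb V[\hat\beta_0]/\sigma^2\rangle\ge\langle(\partial_0\mathbb E\hat\beta_0)^2\rangle\ge1-o(1)$. Put $\psi=\hat\beta_1/\beta_1$. Since $\beta_1^2\sigma_Y^2/\sigma^2=1/t_\theta$, the loss requirement leaves

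$$\langle n\mathbb V[\psi]\rangle\le t(c-1)+o(1). \tag{10}$$

Realize the side information as $\boldsymbol Y=\gamma\sigma_X(\boldsymbol\xi+\boldsymbol B)$, where $\boldsymbol B=\boldsymbol B_{t_\theta}$. Let $g_i=\beta_1^{-1}\partial_i\mathbb E\hat\beta_1$. Differentiating the density in (2) gives

$$g_1=\mathbb E\big[\psi(\|\boldsymbol\xi\|^2-n)\big],\quad g_2=\frac{\mathbb E[\psi\,\boldsymbol\xi\cdot\boldsymbol B]}{t_\theta},\quad g_3=\frac{\mathbb E[\psi(\|\boldsymbol B\|^2-nt_\theta)]}{2t_\theta}.$$

These are uniformly bounded. From (9) and $\beta_1=\gamma\sigma_X^2/(\gamma^2\sigma_X^2+\nu)$,

$$\big(\langle g_1\rangle,\langle g_2\rangle,\langle g_3\rangle\big)\to\frac{(2t,\ t-1,\ -t)}{1+t}. \tag{11}$$

*Step 2: A quadratic correction.* Define

$$\lambda=-\langle g_3/t_\theta\rangle,\qquad g=\langle g_2\rangle+2\lambda,\qquad \phi=\psi+\frac\lambda n\|\boldsymbol Y_{t_\theta}\|^2 .$$

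By (11), $\lambda\to1/(1+t)$ and $g\to1$. Given $\boldsymbol X$, the centered part of the added term is $(\lambda/n)(2\boldsymbol\xi\cdot\boldsymbol B+\|\boldsymbol B\|^2-nt_\theta)$. Also, $\mathbb V[\mathbb E[\psi\mid\boldsymbol X]]\ge g_1^2/(2n)$ by the Cauchy-Schwarz inequality. Expanding the conditional variance, we get

$$n\,\mathbb E\,\mathbb V[\phi\mid\boldsymbol X]\le n\mathbb V[\psi]-\frac{g_1^2}2+4\lambda t_\theta(g_2+g_3)+\lambda^2(4t_\theta+2t_\theta^2).$$

By (11) and Jensen's inequality, the average of the last three terms has upper limit at most

$$\frac{-2t^2-4t+(4t+2t^2)}{(1+t)^2}=0 .$$

With (10), this proves

$$\langle n\,\mathbb E\,\mathbb V[\phi\mid\boldsymbol X]\rangle\le t(c-1)+o(1). \tag{12}$$

*Step 3: The gradient.* For fixed $\theta$, $\phi$ is a function of $(W,\boldsymbol Y_{t_\theta})$. For $s<t_\theta$, let

$$\Phi_s(w,\boldsymbol y)=\mathbb E\,\phi(w,\boldsymbol y+\boldsymbol B_{t_\theta-s}),\qquad \boldsymbol\Gamma_s=\nabla_{\boldsymbol y}\Phi_s(W,\boldsymbol Y_s).$$

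We use the monic Hermite polynomials $H_{\boldsymbol j}(\cdot\,;s)$ of variance $s$, indexed by multi-indices $\boldsymbol j$ [17]. They form an orthogonal basis for the law of $\boldsymbol B_s$, with squared norms $\boldsymbol j!\,s^{|\boldsymbol j|}$. Each $H_{\boldsymbol j}(\boldsymbol B_s;s)$ is a martingale. Differentiation in coordinate $i$ multiplies $H_{\boldsymbol j}$ by $j_i$ and lowers $j_i$ by one.

Given $\boldsymbol X$, the message is fixed, so we can expand $\phi=\sum_{\boldsymbol j}f_{\boldsymbol j}(\boldsymbol X)H_{\boldsymbol j}(\boldsymbol B;t_\theta)$. Then $\Phi_s(W,\boldsymbol Y_s)=\sum_{\boldsymbol j}f_{\boldsymbol j}(\boldsymbol X)H_{\boldsymbol j}(\boldsymbol B_s;s)$, and

$$\mathbb E\|\boldsymbol\Gamma_s\|^2=\sum_{|\boldsymbol j|\ge1}\mathbb E[f_{\boldsymbol j}^2]\,\boldsymbol j!\,|\boldsymbol j|\,s^{|\boldsymbol j|-1}.$$

This series has nonnegative coefficients, and its integral over $[0,t_\theta)$ is $\mathbb E\,\mathbb V[\phi\mid\boldsymbol X]$. Therefore

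$$q_n(s):=\frac n{g^2}\big\langle\mathbb E\|\boldsymbol\Gamma_s\|^2\big\rangle$$

is convex and nondecreasing, and (12) gives (7).

*Step 4: The gradient reconstructs the source.* The terms of degrees one and two in the expansion give

$$\mathbb E[\boldsymbol\Gamma_s\cdot\boldsymbol\xi]=\frac{\mathbb E[\phi\,\boldsymbol\xi\cdot\boldsymbol B]}{t_\theta}=g_2+2\lambda,$$

$$\mathbb E[\boldsymbol\Gamma_s\cdot\boldsymbol B_s]=\frac s{t_\theta^2}\mathbb E\big[\phi(\|\boldsymbol B\|^2-nt_\theta)\big]=2s\Big(\frac{g_3}{t_\theta}+\lambda\Big).$$

Their averages are $g$ and $0$. The vector $\boldsymbol\Gamma'=\boldsymbol\Gamma_s/g-v\boldsymbol Y_s/n$ thus satisfies

$$\big\langle\mathbb E[\boldsymbol\Gamma'\cdot(\boldsymbol\xi-v\boldsymbol Y_s)]\big\rangle=1-v,\qquad \big\langle\mathbb E\|\boldsymbol\Gamma'\|^2\big\rangle=\frac{q_n(s)-v}n .$$

For each $\theta$, $\boldsymbol\Gamma'$ is a function of $(W,\boldsymbol Y_s)$. In the first identity we may therefore replace $\boldsymbol\xi-v\boldsymbol Y_s$ by its conditional expectation given $(W,\boldsymbol Y_s)$, whose average squared norm is $n(1-v-m(v))$. The Cauchy-Schwarz inequality and (5) give

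$$(1-v)^2\le(q_n(s)-v)\,\frac{(1-v)^2\alpha(v)}{1-v\alpha(v)} .$$

This simplifies to (8). ∎

Inequality (7) controls only the average of $q_n$ over $[0,T_n)$. Convexity lets us transfer this control to a subinterval.

**Lemma 3.** *Let $0\le t'<T$. Let $\mu$ be a probability density that vanishes outside $[t',T]$, is continuous and strictly decreasing on that interval, and has mean less than $T/2$. Every integrable convex nondecreasing $q$ on $[0,T)$ satisfies $\int q\mu\le T^{-1}\int_0^Tq$.*

*Proof:* There is $s^*\in(t',T)$ such that $\mu-1/T$ is nonnegative on $[t',s^*]$ and negative elsewhere on $[0,T]$. Indeed, $\mu(t')>1/T$, and $\mu\ge1/T$ on all of $[t',T]$ would force a mean of at least $T/2$. Let $\ell$ be the affine function that agrees with $q$ at $t'$ and $s^*$. By convexity, $(q-\ell)(\mu-1/T)\le0$ everywhere. The slope of $\ell$ is nonnegative, so $\int_0^T\ell\,(\mu-1/T)\le0$. Adding the two bounds proves the claim. ∎

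We now prove part (b). Letting $r\uparrow1$ in (6), we see that it suffices to show

$$\liminf_{n\to\infty}\int_r^{r'}\frac{\alpha(v)}{1-v\alpha(v)}\,dv\ge\ln\frac{1-ra}{1-r'a} \tag{13}$$

for each $(r,r',a)=(r_k,r_{k-1},a_k)$.

For a distortion requirement, $m(r)\le\Delta(r,a)+o(1)$. Hence $\alpha(v)\ge\alpha(r)\ge a-o(1)$ for all $v\ge r$, which gives (13).

For a loss requirement with $r>0$, put $t'=(1-r')/r'$ and $\bar q=1/a=c-1$. By (8) and convexity of the reciprocal,

$$\frac{\alpha}{1-v\alpha}\ge\frac1{q_n-v}\ge\frac1{\bar q-v}-\frac{q_n-\bar q}{(\bar q-v)^2}.$$

The integral in (13) is therefore at least

$$\ln\frac{1-ra}{1-r'a}-\int_{t'}^{T_n}(q_n(s)-\bar q)\,w(s)\,ds-o(1), \tag{14}$$

where $w(s)=((1+s)\bar q-1)^{-2}$ is bounded and strictly decreasing.

Under the density proportional to $(1+s)^{-2}$ on $[t',t]$, the mean of $1+s$ is $\ln(r'/r)/(r'-r)$. By (3), this is at most $(1+r)/(2r)=1+t/2$. Since $(1+s)^2w(s)$ is strictly decreasing, the density proportional to $w$ on $[t',t]$ has mean strictly below $t/2$. By continuity, the same holds with $T_n$ in place of $t$ for large $n$. Lemma 3 and (7) now bound the integral in (14) above by $o(1)$, which proves (13).

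Finally, a loss requirement at level $0$ implies the same requirement at every positive level. Small levels are separated from $r'$, so (13) follows by letting the level tend to zero. ∎

### C. Proof of Theorem 1: Achievability scheme

We use layered quantization and binning, as in [11], [12]. As in [7], [8], the estimator uses statistics computed by the encoder. Fix a small $\epsilon>0$. By continuity of (4), it suffices to attain the qualities $a_k-\epsilon$ at rate $R_G+K\epsilon$.

Call an event *negligible* if its probability decays faster than every power of $n$, uniformly on compact parameter sets. All decoder outputs are clipped to $[-n,n]$, so such events do not affect the limits. A real number is sent by clipping it to $[-n,n]$ and rounding it to a multiple of $n^{-3}$. This costs $O(\ln n)$ nats. Outside a negligible event it changes the outputs below by $o(1/n)$, so we ignore it.

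*Pilot.* The encoder sends the first $\lceil\sqrt n\rceil$ samples in this way. The decoder computes their squared empirical correlation $\hat r$ with the side information. For every $\eta>0$, the event $|\hat r-\rho^2|>\eta$ is negligible. We again write $n$ for the length of the remaining block. Its centered data $\boldsymbol x,\boldsymbol y$ lie in $\boldsymbol 1^\perp$ and satisfy $\boldsymbol y=\gamma\boldsymbol x+\sqrt\nu\,\boldsymbol z$, where $\boldsymbol z$ is standard Gaussian in that space and independent of $\boldsymbol x$.

*Layers.* Put $a_{K+1}=0$ and $E_{K+1}=\{\boldsymbol 0\}$. For $k=K,\dots,1$, draw

$$N_k=\left\lceil\Big(\frac{1-a_{k+1}}{1-a_k}\Big)^{n/2}\right\rceil$$

independent standard Gaussian codewords in $\boldsymbol 1^\perp$. Assign them independently and uniformly to $\lceil e^{nR_k}\rceil$ bins, where

$$R_k=\frac12\ln\frac{(1-a_{k+1})(1-r_ka_k)}{(1-a_k)(1-r_ka_{k+1})}+\epsilon .$$

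These rates sum to $R_G+K\epsilon$.

At layer $k$, a prime denotes projection onto $E_{k+1}^\perp$. The encoder chooses the codeword $\boldsymbol b$ maximizing $\cos^2(\boldsymbol b',\boldsymbol x')$, sends its bin, and sets $E_k=E_{k+1}+\mathbb R\boldsymbol b'$. Given $E_{k+1}$, the decoder maximizes $\cos^2(\boldsymbol b',\boldsymbol y')$ within the bin. The encoder also sends the sample mean $\bar X$, the norm $\|\boldsymbol x\|$, and the coordinates of $\boldsymbol x$ along the $K$ chosen directions. A decoder that recovers $E_k$ thus knows the projection $\boldsymbol u_k$ of $\boldsymbol x$ onto $E_k$.

In dimension $n-O(1)$, a uniform direction has squared cosine at least $\kappa$ with a fixed direction with probability $(1-\kappa)^{n/2}e^{o(n)}$. By induction over the layers and Gaussian concentration, the chosen codewords satisfy

$$\frac{\|\boldsymbol u_k\|^2}{\|\boldsymbol x\|^2}\to a_k,\qquad \cos^2(\boldsymbol b',\boldsymbol y')\to\kappa_k(\rho^2):=1-\frac{1-\rho^2a_k}{1-\rho^2a_{k+1}} .$$

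Fixed deviations have exponentially small probability, uniformly in $\rho$.

The vector $\boldsymbol y'$ is independent of codebook $k$. So a wrong codeword in the bin reaches squared cosine $\kappa$ with probability at most $e^{-nR_k}N_k(1-\kappa)^{n/2}e^{o(n)}$. At $\kappa=\kappa_k(r_k)$, this bound is $e^{-n\epsilon+o(n)}$. Since $\kappa_k$ is continuous and increasing, there is $\eta>0$ such that layer $k$ has exponentially small error probability, uniformly over $\rho^2\ge r_k-2\eta$.

To fix the codebooks, consider the probability that layer $k$ is decoded wrongly or that $\|\boldsymbol u_k\|^2<(a_k-\epsilon)\|\boldsymbol x\|^2$. For given codebooks, it depends on $\mathcal S$ only through $\rho$. On $|\rho|\le1-1/n$, it is Lipschitz with constant $n^{O(1)}$, because its derivative is bounded by the square root of the Fisher information. Markov's inequality gives codebooks for which, for all $k$, its integral over $\rho^2\ge r_k-2\eta$ is exponentially small. The Lipschitz bound then makes it exponentially small uniformly over that range with $|\rho|\le1-1/n$.

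*Estimation.* The decoder selects the smallest $k$ with $\hat r\ge r_k-\eta$, or $k=K$ if there is none. This choice is independent of the main block. Suppose that $\rho^2\ge r_j$. Outside a negligible event, we have $k\le j$, the vector $\boldsymbol u=\boldsymbol u_k$ is recovered, and

$$a:=\|\boldsymbol u\|^2/\|\boldsymbol x\|^2\ge a_j-\epsilon .$$

The decoder sets

$$\hat\gamma=\frac{\boldsymbol u\cdot\boldsymbol y}{\|\boldsymbol u\|^2},\qquad \hat\beta_1=\hat\gamma\,\frac{\|\boldsymbol x\|^2}{\|\boldsymbol y\|^2},\qquad \hat\beta_0=\bar X-\hat\beta_1\bar Y . \tag{15}$$

The vector $\boldsymbol h=\boldsymbol u/\|\boldsymbol u\|^2-\boldsymbol x/\|\boldsymbol x\|^2$ is orthogonal to $\boldsymbol x$, has squared norm $(1/a-1)/\|\boldsymbol x\|^2$, and satisfies

$$\hat\beta_1-\beta_1=\Big(\frac{\boldsymbol x\cdot\boldsymbol y}{\|\boldsymbol y\|^2}-\beta_1\Big)+\sqrt\nu\,(\boldsymbol h\cdot\boldsymbol z)\frac{\|\boldsymbol x\|^2}{\|\boldsymbol y\|^2}.$$

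The first term is the least squares error, with second moment $\sigma^2/((n-3)\sigma_Y^2)$. Restrict to the event that $a\ge a_j-\epsilon$ and that both empirical variances have relative error at most $n^{-1/4}$. Its complement is negligible. On it, since $\nu\sigma_X^2=\sigma^2\sigma_Y^2$, the second term has second moment at most

$$\Big(\frac1{a_j-\epsilon}-1+o(1)\Big)\frac{\sigma^2}{n\sigma_Y^2}.$$

Reversing the component of $\boldsymbol z$ orthogonal to $\boldsymbol x$ preserves this event and the first term, and changes the sign of the second. The cross term therefore vanishes. Moreover, $\hat\beta_0-\beta_0=\bar N-(\hat\beta_1-\beta_1)\bar Y$ has second moment $\sigma^2/n+o(1/n)$. Hence

$$c_n(\mathcal S)\le1+\frac1{a_j-\epsilon}+o(1).$$

For reconstruction, let $\boldsymbol y^\perp$ be the projection of $\boldsymbol y$ onto $E_k^\perp$, and put

$$\hat{\boldsymbol X}=\bar X\boldsymbol 1+\boldsymbol u+\frac{\hat\gamma(1-a)\|\boldsymbol x\|^2}{\|\boldsymbol y^\perp\|^2}\,\boldsymbol y^\perp .$$

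Outside a negligible event, up to $o(n)$ terms,

$$(\boldsymbol x-\boldsymbol u)\cdot\boldsymbol y^\perp=n\gamma\sigma_X^2(1-a),\qquad \|\boldsymbol y^\perp\|^2=n\sigma_Y^2(1-\rho^2a).$$

The squared error is thus $n\sigma_X^2\Delta(\rho^2,a)+o(n)$, and $d_n(\mathcal S)\le\Delta(r_j,a_j-\epsilon)+o(1)$. All these estimates are uniform on compact sets. ∎

### D. On the trade-off between loss and distortion

**Corollary 1.** *Consider a distortion requirement $(r_1,D)$ and a loss requirement $(r_2,c)$, and let $R_{WZ}=\frac12\ln\frac{1-r_1}D$.*

*(a) If $r_2=r_1$, or if $r_2<r_1$ is separated from $r_1$, then*

$$R^\star=\max\left\{R_{WZ}+\frac12\ln\frac{c-1-r_2}{c-1-r_1},\ \ \frac12\ln\frac{c-1-r_2}{c-2}\right\}. \tag{16}$$

*(b) For all $0<r_2<r_1$, separated or not,*

$$R^\star\ge R_{WZ}+\frac{r_2\ln^2(r_1/r_2)}{2(1-r_2)(c-1)} .$$

*Proof:* Let $a_1,a_2$ be the two qualities. The first entry of (16) is at least the second exactly when $a_1\ge a_2$. If $r_2<r_1$ and $a_1>a_2$, apply Theorem 1 with $K=2$. Otherwise one requirement can be deleted, and the case $K=1$ applies.

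For (b), the interval $[r_1,1)$ contributes at least $R_{WZ}-o(1)$ to the rate, by (6) and (13). Put $t_i=(1-r_i)/r_i$. Lemma 2 and the Cauchy-Schwarz inequality give

$$\int_{r_2}^{r_1}\frac{\alpha\,dv}{1-v\alpha}\ge\int_{t_1}^{T_n}\frac{ds}{(1+s)^2q_n(s)}\ge\frac{\ln^2(r_1/r_2)}{t_2(c-1)}-o(1).\qquad∎$$

Taking $r_2=0$ proves (1). For $r_2=r_1$, (16) is the larger of the two separate rates, so the absence of a trade-off found in [2] persists at order $1/n$. If the regression guarantee must cover any weaker correlation, however, the Wyner-Ziv rate is insufficient for every finite $c$.

The next example shows that separation cannot be dropped. Its hypothesis reverses (3), with the arithmetic mean in place of the logarithmic mean.

**Proposition 1.** *Suppose that $0<r_2<r_1<1$ and*

$$\frac{r_1+r_2}2<h:=\frac{2r_2}{1+r_2}.$$

*For every $D\in(0,1-r_1)$ and all sufficiently large $c$, $R^\star$ is strictly smaller than the right-hand side of (16).*

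*Proof:* Let $a_1$ be the quality of $(r_1,D)$, and fix $a\in(0,a_1)$ and $p\in(0,1)$. Split the data into parts of lengths $n_1=\lfloor pn\rfloor$ and $n_2=n-n_1$. Code the first part with the layers $(r_1,a_1)$ and $(r_2,a)$, and the second with $(r_1,a_1)$ alone. This meets the distortion requirement at rates arbitrarily close to

$$R_{WZ}+\frac p2\ln\frac{1-r_2a}{1-r_1a}. \tag{17}$$

Compute $\hat\gamma$ as in (15) from the coarse layer of the first part. Let $A_i$ and $C_i$ be the empirical variances of $X$ and $Y$ in part $i$, which the decoder knows. Use

$$\hat\beta_1=\hat\gamma\,\frac{A_2}{C_2}\left(1-\frac{(C_1/C_2-1)-\hat r\,(A_1/A_2-1)}{1+\hat r}\right).$$

By scaling, take $\sigma_X=\sigma_Y=1$, so that $\beta_1=\gamma=\rho$ and $\sigma^2=\nu=1-\rho^2$. Let $\rho^2\ge r_2$. Outside a negligible event, $\hat r-\rho^2=o(1)$, and $\hat\gamma-\rho$, $A_i-1$ and $C_i-1$ are $o(1)$ with fourth moments $O(n^{-2})$. Taylor expansion gives

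$$\hat\beta_1-\rho=(\hat\gamma-\rho)+\frac{\rho\,(\zeta_2-\zeta_1)}{1+\rho^2}+o(n^{-1/2})$$

in $L^2$, uniformly on compact sets, where

$$\zeta_1=(C_1-1)-\rho^2(A_1-1),\qquad \zeta_2=(A_2-1)-\rho^2(C_2-1).$$

The variable $\zeta_2$ is independent of $(\hat\gamma,\zeta_1)$. From (2), up to $o(1/n)$,

$$\mathbb E(\hat\gamma-\rho)^2\le\frac\nu{an_1},\qquad \mathbb E\zeta_i^2=\frac{2\nu(1+\rho^2)}{n_i},\qquad \mathbb E[(\hat\gamma-\rho)\zeta_1]=\frac{2\rho\nu}{n_1}.$$

Estimate the intercept from the overall means, as in (15). Since $h\le2\rho^2/(1+\rho^2)\le1$, the code meets the loss requirement with

$$c=1+\frac{1/a-h}p+\frac1{1-p}.$$

For large $c$, choose $p\sim(1/a-h)/c$ to satisfy this equation. The excess over $R_{WZ}$ in (16) is asymptotic to $(r_1-r_2)/(2c)$. The ratio of the excess in (17) to this quantity tends to

$$\frac{1/a-h}{r_1-r_2}\ln\frac{1-r_2a}{1-r_1a}=1+a\Big(\frac{r_1+r_2}2-h\Big)+O(a^2),$$

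which is less than one for small $a$. ∎

Thus (16) always holds for $r_1/r_2\ge3.52$, whereas for each ratio in $(1,3)$ it fails when $r_2$ is small and $c$ is large.

## IV. Non-asymptotic bound on the rate-distortion-loss function

### A. Definitions

Fix $\beta_0$, $\sigma_X$ and $\sigma_Y$, and let $\mathcal S_\rho$ be the source with correlation $\rho$. Following the excess-loss criterion of [2], call a code *$(\delta,\varepsilon)$-accurate* at a source if

$$\mathbb P\big[L\ge\sigma^2(1+\delta)\big]\le\varepsilon .$$

A converse for this criterion must involve at least two sources, since a decoder designed for one source can output its coefficients.

### B. Main result

**Theorem 2.** *Let $n\ge1$, $0<r<1$, $0<\delta\le r/4$ and $0<\varepsilon<1/2$. If a code satisfies $d_n(\mathcal S_{\sqrt r})\le D$ and is $(\delta,\varepsilon)$-accurate at $\mathcal S_0$ and $\mathcal S_{2\sqrt\delta}$, then*

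$$\ln M_n\ge\frac n2\ln\frac{1-r}D+\frac{r(1-2\varepsilon)}{4\delta}\ln\frac{1-\varepsilon}\varepsilon .$$

*Proof:* Apply Lemma 1 with the prior concentrated at $(\beta_0,\sigma_X)$, and write $J(v)=I(W;\boldsymbol Y_s)$. Since $\alpha$ is nondecreasing and $m(r)\le D$,

$$\ln M_n\ge J(r)+\frac n2\ln\frac{1-r\alpha(r)}{1-\alpha(r)}\ge J(r)+\frac n2\ln\frac{1-r}D .$$

The integrand in (6) is nondecreasing, so $J(r)\ge\frac r{4\delta}J(4\delta)$.

We bound $J(4\delta)$ by a reduction to testing independence, as in [10]. The event $L<\sigma^2(1+\delta)$ implies $|\hat\beta_1\sigma_Y/\sigma_X-\rho|<\sqrt\delta$. Hence the event $\hat\beta_1\sigma_Y/\sigma_X>\sqrt\delta$ has probability at least $1-\varepsilon$ under $\mathcal S_{2\sqrt\delta}$, and at most $\varepsilon$ under $\mathcal S_0$. The law of $(W,\boldsymbol Y)$ under $\mathcal S_0$ is the product of its marginals under $\mathcal S_{2\sqrt\delta}$. Data processing for relative entropy gives $J(4\delta)\ge(1-2\varepsilon)\ln\frac{1-\varepsilon}\varepsilon$. ∎

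In particular, for fixed $r$ and $\varepsilon$, a code that attains distortion $D$ within $O(n^{-1/2})$ of the Wyner-Ziv rate cannot be $(\delta,\varepsilon)$-accurate at all correlations with $\delta=o(n^{-1/2})$. We do not claim that the constant in Theorem 2 is optimal.

## V. Numerical results

We take the example of [2] as the nominal source: $\beta_0=2$, $\beta_1=5$, $\sigma^2=4$ and $\sigma_Y^2=16$, so that $r=100/101$. A mean squared distortion of $1$ corresponds to $D=1/404$ and to a Wyner-Ziv rate of one bit. The table gives the minimum rates, in bits, when the loss requirement covers all correlations.

| $c$ | Reconstruction only | Regression only | Both, from (1) |
|---|---|---|---|
| 2.1 | 1 | 1.730 | 2.662 |
| 8/3 | 1 | 0.661 | 1.650 |
| 3 | 1 | 0.500 | 1.493 |
| 5 | 1 | 0.208 | 1.205 |
| 10 | 1 | 0.085 | 1.084 |

In this example, the joint rate is close to the sum of the separate rates. At one bit, formula (20) of [2] gives $c=8/3$ for the nominal source. Guaranteeing that constant at every correlation, with the same distortion and no feedback, takes 65% more rate.

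## VI. Conclusion

For fixed-rate coding of Gaussian sources with one covariate and unknown parameters, we determined the exact rate of joint reconstruction and regression at separated correlation levels. This includes the case where the regression must be accurate at every correlation. The no-trade-off property of [2] extends to order $1/n$ when both tasks are required over the same range of correlations. The Wyner-Ziv rate becomes insufficient as soon as the regression must cover a weaker one. For close but distinct levels we have only bounds, and Proposition 1 shows that the exact rate can take a different form. That case and the extension to several covariates are left open.

## References

[1] M. Raginsky, "Learning from compressed observations," in *IEEE Information Theory Workshop*, 2007.

[2] J. Wei, E. Dupraz, and P. Mary, "Asymptotic and non-asymptotic rate-loss bounds for linear regression with side information," in *EUSIPCO*, 2023.

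[3] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder-II: General sources," *Information and Control*, vol. 38, 1978.

[4] J. Wei, P. Mary, and E. Dupraz, "Rate-loss regions for polynomial regression with side information," arXiv:2407.06591, 2024.

[5] J. Wei, E. Dupraz, and P. Mary, "Distributed source coding for parametric and non-parametric regression," arXiv:2404.18688, 2024.

[6] S. C. Draper, "Universal incremental Slepian-Wolf coding," in *42nd Allerton Conference*, 2004.

[7] Z. Zhang and T. Berger, "Estimation via compressed information," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[8] T. S. Han and S. Amari, "Parameter estimation with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[9] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," arXiv:1805.12472, 2018.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *ACM STOC*, 2019.

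[11] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[12] C. Tian and S. N. Diggavi, "On multistage successive refinement for Wyner-Ziv source coding with degraded side informations," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[13] G. Katz, P. Piantanida, and M. Debbah, "Distributed binary detection with lossy data compression," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

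[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
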